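# The Price of Adversarial Corruption in Model-Based Reinforcement Learning, Class by Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online model-based reinforcement learning (RL) against an adversary who alters transition probabilities and pays for the largest relative change, with a budget of $C$ per stage. Ye et al. (2024) proved that their algorithm CR-OMLE loses $\tilde O(H\cdot\mathrm{ED})$ regret per unit of budget, where $H$ is the horizon and $\mathrm{ED}$ is the total-variation (TV) eluder dimension. We locate the best possible coefficient of $C$ for every finite family of transition kernels with common supports, in the worst case over MDPs built on that family. It lies between $H\Lambda$ and $2H(\Lambda+1)$, where the *masking length* $\Lambda$ is a supremum of explicit linear programs. The coefficient can be far smaller than the eluder dimension suggests: for softmax transitions with $d$ features, we obtain a corruption term of $\tilde O(HdC)$. We also construct a logistic class of dimension $O(\log^3N)$ with minimax regret $\tilde\Theta(\min\{T,N+C\})$ over $T$ episodes. On this class CR-OMLE suffers $\Omega(\min\{T,NC\})$, and so does every algorithm if corruption is measured in TV. For $N=C=\sqrt T$, this is the difference between square-root and linear regret.

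## 1 Introduction

A model-based agent learns the transition law of a Markov decision process (MDP) and plans with it. An attacker who tampers with the observed transitions can make a good action look bad, so the agent must keep testing actions that it would otherwise abandon. A basic question is how much regret each unit of tampering costs.

Ye et al. (2024) gave the first answer for general model classes. Their algorithm CR-OMLE combines optimism with an uncertainty-weighted likelihood and has regret
$$\tilde O\big(H\log B\sqrt{T\,\mathrm{ED}\log|\mathcal M|}+HC\cdot\mathrm{ED}\big),\tag{1}$$
where $\mathcal M$ is the model class and $B$ bounds its likelihood ratios. They matched the second term on a tabular instance. This leaves open how far that term can be improved on any other class.

Two different distances enter (1). The eluder dimension compares models in TV, while the adversary is charged for changes in *likelihood ratio* (LR). Halving the probability of a rare event costs almost nothing in TV, but costs a constant in LR. Rare events are therefore hard to fake, and a learner can exploit this.

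**Contributions.**

- We define the masking length $\Lambda$ of a family of kernels. For every finite family, no algorithm has a corruption coefficient below $H\Lambda$ on all MDPs built on it (Theorem 4.2). An algorithm based on pairwise bets achieves $2H(\Lambda+1)$ (Theorem 4.1). Both results hold for LR and for TV corruption, each with its own $\Lambda$.
- With a second tuning, the algorithm recovers (1) in expectation, without the factor $\log B$. For softmax transitions its LR corruption term is $\tilde O(Hd C)$, and the smallest transition probability appears only in an additive term (Theorem 5.1).
- We give a logistic class on which the optimal regret is about $N+C$, while uncertainty weighting pays about $NC$. The same class separates LR from TV corruption by nearly the largest possible factor (Theorem 5.2).

**Notation.** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, $z=(x,a)$ and $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$. Logarithms are natural, and a tilde hides polylogarithmic factors.

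## 2 Related Work

**Corruption-Robust Bandits and RL.** Lykouris et al. (2021) and Wei et al. (2022) study RL with corrupted transitions. Uncertainty weighting is due to He et al. (2022) and was extended to general function classes by Ye et al. (2023, 2024). Liu et al. (2024) give minimax rates for corrupted linear bandits. Our adversary makes one instance imitate another until its budget runs out, as in Bogunovic et al. (2021) and Ye et al. (2024). Their lower bounds use specially designed classes, whereas ours starts from an arbitrary family.

**Eluder-Type Complexity Measures.** We use the counting argument of Russo and Van Roy (2013). The masking length is a weighted relative of the $\ell_1$ eluder dimension of Liu et al. (2022), and its linear program resembles that of Graves and Lai (1997). Foster et al. (2021) turn eluder sequences into adversarial contexts to prove lower bounds on gap-dependent regret, and we borrow this device. Jia et al. (2024) show that the eluder dimension is needed in variance-dependent bounds.

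**Logistic Models.** Hwang and Oh (2023) study softmax transitions. Without corruption, the inverse curvature of the link can be confined to an additive term (Faury et al., 2020; Li et al., 2024). Under flipped feedback, it multiplies $C$ in the bounds of Di et al. (2025). Spherical packings are a known source of hard logistic instances (Dong et al., 2019), and logistic classes are known to have large eluder dimension (Bakhtiari et al., 2025).

**Robust Testing.** Pairwise comparison of models through events goes back to Yatracos (1985). Tests under contamination and under density bands were studied by Huber (1965) and Kassam (1981). We write our tests as bets (Shafer, 2021) and discount the resulting supermartingales for corruption, as Wang and Ramdas (2023) do for contamination.

## 3 Preliminaries

We follow the online protocol of Ye et al. (2024). The MDP has finite state and action spaces and $H$ transitions per episode. Rewards are known, and all value functions lie in $[0,1]$. We allow a reward at the final state $x^{H+1}$, which shifts their $H$ by one. The learner has a finite class $\mathcal M$ of models with kernels $P_M^h$, containing the true model $M_*$.

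**Assumption 3.1.** For each $(h,z)$, the distributions $P_M^h(\cdot|z)$, $M\in\mathcal M$, have the same support. We denote the smallest positive transition probability in the class by $1/\kappa$.

On finite spaces, this says exactly that the constant $B$ in (1) is finite.

**Online Learning.** Episode $t$ starts at an arbitrary state $x_t^1$, and the learner runs a policy $\pi_t$. After seeing $z_t^h$, the adversary chooses a distribution $R_t^h$ from which $x_t^{h+1}$ is drawn. Regret is evaluated in the true model:
$$\mathrm{Reg}(T)=\sum_{t=1}^T\big[V_*^1(x_t^1)-V_{\pi_t}^1(x_t^1)\big].$$

**Definition 3.2 (Corruption Level).** The cost of replacing $P$ by $R$ is one of
$$c_{\rm LR}(P\to R)=\max_{y:P(y)>0}\Big|\frac{R(y)}{P(y)}-1\Big|,\qquad c_{\rm TV}(P\to R)=\mathrm{TV}(P,R).$$
In the first case $R$ must vanish outside the support of $P$. With $c_t^h=c(P_*^h(\cdot|z_t^h)\to R_t^h)$, the adversary must ensure $\sum_tc_t^h\le C$ for every $h$. The learner knows $C$ and $T$.

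Ye et al. use $c_{\rm LR}$. Statements without a subscript apply to either cost.

**Definition 3.3 (TV-Eluder Dimension).** $\mathrm{ED}(\mathcal M,\epsilon)$ is the largest $k$ for which there are a stage $h$, a scale $\epsilon'\ge\epsilon$ and triples $(z_i,M_i,M_i')_{i\le k}$ such that the functions $g_i(z)=\mathrm{TV}(P_{M_i}^h(\cdot|z),P_{M_i'}^h(\cdot|z))$ satisfy $g_i(z_i)>\epsilon'$ and $\sum_{j<i}g_i(z_j)^2\le\epsilon'^2$ for all $i$.

A *family* is a finite set $\mathcal P$ of kernels between two finite sets, with common support at every input.

**Definition 3.4 (Masking Length).** $\Lambda(\mathcal P)$ is the supremum of
$$\sum_{i=1}^kn_i\,\mathrm{TV}\big(P_i(\cdot|z_i),P_0(\cdot|z_i)\big)$$
over $k\ge1$, kernels $P_0,\dots,P_k\in\mathcal P$, inputs $z_1,\dots,z_k$ and weights $n_i\ge0$ such that
$$\sum_{j\le i}n_j\,c\big(P_i(\cdot|z_j)\to P_0(\cdot|z_j)\big)\le1\qquad\text{for all }i\in[k].\tag{2}$$
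Repetitions are allowed. For a model class, $\Lambda(\mathcal M)=\max_h\Lambda(\{P_M^h:M\in\mathcal M\})$.

Condition (2) says that a unit budget suffices to disguise $P_i$ as $P_0$ during the first $i$ groups of visits. Each kernel contributes at most $1$ to the objective, so $\Lambda$ is finite. Within a class we have $2\,\mathrm{TV}\le c_{\rm LR}\le\kappa\,\mathrm{TV}$, and rescaling the weights gives
$$\Lambda_{\rm TV}/\kappa\le\Lambda_{\rm LR}\le\Lambda_{\rm TV}/2.\tag{3}$$

A model class is *built on* $\mathcal P$ if its kernels at each stage come from a subfamily of $\mathcal P$ by the following operations:

- copying or dropping inputs;
- renaming the outcomes injectively at each input;
- adding inputs with known deterministic transitions.

Rewards are unrestricted. None of these operations increases $\Lambda$, $\kappa$, $B$ or the eluder dimension.

## 4 General Model Classes

### 4.1 Betting Against a Model

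A weighted likelihood gives each observation one weight, shared by all models. We instead choose an event and a stake separately for each pair of models.

Let $m(p)=\min\{p,1-p\}$ for LR corruption and $m(p)=1$ for TV corruption. Corruption of cost $c$ moves an event of probability $p$ by at most $c\,m(p)$. Under LR corruption, a larger stake is therefore safe on a rarer event.

Fix $\theta>0$, and let $P\ne Q$ have the same support. The *candidate events* are the set $\{y:Q(y)>P(y)\}$, the singletons, and the complements of singletons. To a candidate $A$ with $p=P(A)<q=Q(A)$, assign the stake
$$\eta=\min\Big\{\frac{q-p}{4q(1-p)},\ \frac{\theta}{m(p)}\Big\}.\tag{4}$$
Here $0<p<q<1$ and $\eta\le1/4$. Choose the candidate that maximizes the gain $\eta(q-p)$, and call this gain $G(P,Q)$. The *bet against $P$ in favor of $Q$* is
$$X_{P,Q}(y)=\eta\,(\mathbf 1\{y\in A\}-p).$$
If $P=Q$, set $X_{P,Q}=0$ and $G(P,Q)=0$. The event $\{Q>P\}$ shows that
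$$G(P,Q)\ge\min\{\mathrm{TV}(P,Q)^2/4,\ \theta\,\mathrm{TV}(P,Q)\}.\tag{5}$$

### 4.2 Algorithm: CR-OB

Throughout, $L=\log(3HT|\mathcal M|)$.

**Algorithm 1: Corruption-Robust Optimistic Betting (CR-OB).** Input $\theta$. Set $W_1^h(M,M')=1$ for all $h,M,M'$. For $t=1,\dots,T$:

1. Let $\mathcal M_t=\{M:\log W_t^h(M,M')\le L+\theta C\text{ for all }h\text{ and }M'\in\mathcal M\}$.
2. Observe $x_t^1$ and choose $M_t\in\mathcal M_t$ with the largest optimal value $V_{M_t}^1(x_t^1)$. If $\mathcal M_t$ is empty, choose any model.
3. Run a deterministic optimal policy $\pi_t$ of $M_t$.
4. For all $h,M,M'$, set $W_{t+1}^h(M,M')=W_t^h(M,M')\big(1+X_{P,Q}(x_t^{h+1})\big)$, where $P=P_M^h(\cdot|z_t^h)$ and $Q=P_{M'}^h(\cdot|z_t^h)$.

**Computation.** The algorithm enumerates pairs of models. Our guarantees concern regret only.

### 4.3 Regret Bounds

**Theorem 4.1 (Upper Bound).** *Let $\Lambda=\Lambda(\mathcal M)$. With $\theta=\kappa^{-1}\sqrt{L/T}$, CR-OB satisfies*
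$$\mathbb E\,\mathrm{Reg}(T)\le9H\kappa\Lambda\sqrt{TL}+2H(\Lambda+1)\,C+1.$$

**Theorem 4.2 (Lower Bound).** *Fix a family $\mathcal P$, a horizon $H$ and $0<\rho<\Lambda(\mathcal P)$. There are a two-action model class built on $\mathcal P$ and a constant $a$ with the following property. For all $C\ge1$ and $T\ge aC$, every algorithm has*
$$\mathbb E\,\mathrm{Reg}(T)\ge\rho HC$$
*for some true model and adversary. The initial states form a fixed sequence, which may be revealed in advance.*

**Remark 4.3.** Suppose every class built on $\mathcal P$ admits a guarantee $f(T)+KC$, where $f(T)=o(T)$ may depend on the class. Taking $T=\lceil aC\rceil$ and $C\to\infty$ gives $K\ge H\Lambda(\mathcal P)$. Theorem 4.1 achieves $K=2H(\Lambda(\mathcal P)+1)$. Thus the best coefficient that depends only on the kernels and the horizon is determined up to a factor $2$ and an additive $2H$, with no logarithmic loss. A particular reward function or a fixed initial state may allow a smaller one.

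### 4.4 Proof Sketch

**Step I. Confidence Set.** We discount each observation by $w_s^h=(1-c_s^h)_+$, a quantity used only in the analysis.

**Lemma 4.4 (Confidence Set).** *With probability at least $1-1/T$, the following holds for every $t\le T$. The model $M_*$ lies in $\mathcal M_t$. For all $M\in\mathcal M_t$ and all $h$, writing $P_s=P_M^h(\cdot|z_s^h)$ and $Q_s=P_*^h(\cdot|z_s^h)$,*
$$\sum_{s<t}w_s^h\,G(P_s,Q_s)\le4L+6\theta C,\tag{6}$$
$$\sum_{s<t}w_s^h\,c(P_s\to Q_s)\le2C+2L/\theta+6\kappa^2\theta T.\tag{7}$$

**Step II. Regret Decomposition.** Let $\tau\le T$ be the largest index such that these conclusions hold for all $t\le\tau$. Put $\ell_t^h=\mathrm{TV}(P_{M_t}^h(\cdot|z_t^h),P_*^h(\cdot|z_t^h))$.

**Lemma 4.5 (Regret Decomposition).** $\ \mathbb E\,\mathrm{Reg}(T)\le1+HC+\mathbb E\sum_{h=1}^H\sum_{t\le\tau}\ell_t^h.$

After rescaling, (7) is condition (2), and Theorem 4.1 follows.

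**Step III. From Optimism to All Algorithms.** A sequence satisfying (2) need not be hard for every learner. One could oversample a single informative input and refute many models at once. We therefore prune the sequence until its linear program has a strictly positive optimal solution. Complementary slackness then gives a mixture of models against which all remaining inputs are equally informative per unit of regret, so oversampling gains nothing.

Full proofs are in Appendices A and C.

## 5 Softmax Model Classes

### 5.1 Regret Bounds

A class is *$(d,S)$-softmax* if, on a known support for each $(h,z)$,
$$P_M^h(y|z)\propto\exp\langle\omega_M^h,\varphi^h(z,y)\rangle,$$
with known features $\varphi^h(z,y)\in\mathbb R^d$ of norm at most $1$ and parameters $\|\omega_M^h\|_2\le S$. Here $\kappa$ may be exponential in $S$.

**Theorem 5.1 (Upper Bound).** *Let $T\ge2$ and run CR-OB with $\theta=L/(L+C)$.*

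*(a) For any class and either cost, with $D=\max\{1,\mathrm{ED}(\mathcal M,\sqrt{L/T})\}$,*
$$\mathbb E\,\mathrm{Reg}(T)=O\big(H\sqrt{DTL}+HDC\log T\big).$$

*(b) For a $(d,S)$-softmax class under LR corruption, with $D=d\log(2+ST)$,*
$$\mathbb E\,\mathrm{Reg}(T)=O\big(H\sqrt{DTL}+HD\kappa L+HDC\log T\big).$$

The factor $Hd$ in the last term is necessary. Take $d$ inputs with two outcomes each, features $\varphi(j,1)=e_j$ and $\varphi(j,0)=0$, and parameters $0,e_1,\dots,e_d$. Unit weights satisfy (2) and give $\Lambda_{\rm LR}>d/5$, so Theorem 4.2 applies.

### 5.2 A Separating Instance

Let $N\ge16$ and $n=\lceil4\log^3N\rceil$. Choose $\xi_1,\dots,\xi_N\in\{\pm n^{-1/2}\}^n$ with $|\langle\xi_i,\xi_j\rangle|\le1/\log N$ for $i\ne j$. They exist because, by Hoeffding's inequality, a random pair fails with probability at most $2N^{-2}$. Put $\xi_0=0$.

The class $\mathcal M^{(N)}=\{M_0,\dots,M_N\}$ has $H=1$ and a single initial state. The action *pass* earns $1/4$. Each *probe* $j\in[N]$ leads to success, with reward $1$, or failure, with reward $0$. In model $M_i$, the log-odds of success are
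$$(\langle\xi_i,\xi_j\rangle-1)\log N.$$
This class is $(n+1,2\log N)$-softmax, with success feature $(1,\xi_j)/\sqrt2$ and failure feature $0$. It has $\kappa\le4N$.

**Theorem 5.2 (Separation).** *The following hold on $\mathcal M^{(N)}$ for all $T\ge2$ and $C>0$.*

*(a) Under LR corruption, the minimax expected regret is $\tilde\Theta(\min\{T,N+C\})$, where the tilde hides powers of $\log(NT)$. CR-OB attains it.*

*(b) Under TV corruption, every algorithm has worst-case expected regret at least $\min\{T,NC\}/128$.*

*(c) CR-OMLE, tuned for budget $C$ as in Theorem 4.1 of Ye et al. (2024), has expected regret at least $\min\{T,NC/210\}/16$ under $M_0$, even if no corruption occurs.*

*(d) $\Lambda_{\rm TV}\ge N/9$, whereas $\Lambda_{\rm LR}=O(\log^5N)$.*

**Remark 5.3.** With $C=N$ and $T=N^2$, CR-OMLE has linear regret while the optimum is $\tilde\Theta(\sqrt T)$. Part (d) shows that the first inequality in (3) is tight up to logarithmic factors.

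The separation comes from the probes $j\ne i$. There $M_i$ and $M_0$ differ by only $O(1/N)$ in TV, so a TV adversary hides the difference cheaply. In low dimension, however, the log-odds cannot nearly agree for all such pairs $(i,j)$, and an LR adversary must pay for the disagreement.

## 6 Conclusion and Future Work

The masking length determines, up to a factor $2$ and an additive $2H$, how far the corruption term in (1) can be improved for a given family of kernels. Under LR corruption, the improvement can turn linear regret into square-root regret.

Three questions remain open: (1) the exact coefficient between $H\Lambda$ and $2H(\Lambda+1)$; (2) the corresponding quantity when the initial distribution is fixed; and (3) the smallest corruption-free term compatible with the optimal coefficient. We do not claim that the first term of Theorem 4.1 is optimal.

## A Proofs for General Model Classes

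### A.1 Proof of Theorem 4.1

Fix $h$ and let $\Gamma=2C+9\kappa\sqrt{TL}$. Costs between kernels of the class are at most $\kappa$. Hence (7) gives, for every $t\le\tau$,
$$\sum_{s\le t}w_s^h\,c\big(P_{M_t}^h(\cdot|z_s^h)\to P_*^h(\cdot|z_s^h)\big)\le2C+8\kappa\sqrt{TL}+\kappa\le\Gamma.$$
So the kernels $P_{M_t}^h$, inputs $z_t^h$ and weights $w_t^h/\Gamma$ satisfy (2) with $P_0=P_*^h$. It follows that $\sum_{t\le\tau}w_t^h\ell_t^h\le\Lambda\Gamma$. Since $1-w_t^h\le c_t^h$ and $\ell_t^h\le1$, we get $\sum_{t\le\tau}\ell_t^h\le\Lambda\Gamma+C$. Now apply Lemma 4.5. ∎

### A.2 Proof of Theorem 4.2

**Step I. Pruning.** Take a sequence in Definition 3.4 with objective larger than $\rho$. Write
$$\ell_i=\mathrm{TV}(P_i(\cdot|z_i),P_0(\cdot|z_i)),\qquad c_{ij}=c(P_i(\cdot|z_j)\to P_0(\cdot|z_j)).$$
Delete the indices with $\ell_i=0$, and consider the linear program
$$\max\Big\{\sum_jn_j\ell_j:\ n\ge0,\ \sum_{j\le i}c_{ij}n_j\le1\text{ for all }i\Big\}.$$
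It is bounded because $c_{ii}\ge\ell_i>0$.

If an optimal solution has $n_j=0$, delete both variable $j$ and constraint $j$. This cannot lower the value. After finitely many deletions, we have $k\ge1$ indices, a value $\Lambda'>\rho$, and an optimal solution with all entries positive. By duality and complementary slackness, there are $y_i\ge0$ with
$$\sum_iy_i=\Lambda',\qquad\sum_{i\ge j}y_ic_{ij}=\ell_j\quad\text{for every }j.\tag{8}$$

**Step II. The MDP.** Choose $\gamma\in(0,1)$ with $(1-\gamma)^2\Lambda'>\rho$. Choose events $A_i$ with $P_i(A_i|z_i)-P_0(A_i|z_i)=\ell_i$.

The initial states are the pairs $(i,h)\in[k]\times[H]$. From $(i,h)$ the agent waits until stage $h$ and then has two actions:

- *Pass* leads deterministically to an absorbing state with final reward $P_0(A_i|z_i)+(1-\gamma)\ell_i$.
- *Probe* draws an outcome from the stage-$h$ kernel at input $z_i$ and records it in an absorbing state. The final reward is $1$ if the outcome is in $A_i$ and $0$ otherwise.

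Model $M_0$ uses $P_0$ at every stage. Model $M_{i,h}$ uses $P_i$ at stage $h$ and $P_0$ elsewhere. From $(i,h)$, probing has regret $(1-\gamma)\ell_i$ under $M_0$, and passing has regret $\gamma\ell_i$ under $M_{i,h}$.

Present the initial states in lexicographic order, each for a block of $b=\lfloor T/(kH)\rfloor$ episodes. Remaining episodes are arbitrary. Choose $a$ so large that $C\ge1$ and $T\ge aC$ imply $\gamma^2(\ell_ib-C)\ge\rho HC$ for all $i$.

**Step III. The regret.** Suppose that some algorithm always has expected regret below $\rho HC$. Let $Z_j^h$ count its probes in block $(j,h)$, and let $\mathbb P_0$ be its law under uncorrupted $M_0$. Define
$$E_{i,h}=\Big\{\sum_{j\le i}c_{ij}Z_j^h\le C\Big\}.$$

Under $M_{i,h}$, let the adversary replace $P_i$ by $P_0$ at stage $h$ for as long as it can pay. On $E_{i,h}$ it can pay through the end of block $(i,h)$. This event therefore has probability $\mathbb P_0(E_{i,h})$ in the corrupted instance too.

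On $E_{i,h}$ we have $Z_i^h\le C/\ell_i$, so the agent passes at least $b-C/\ell_i$ times in that block. Thus $\gamma(\ell_ib-C)\,\mathbb P_0(E_{i,h})<\rho HC$, which gives $\mathbb P_0(E_{i,h})\le\gamma$.

By (8), the expected regret under uncorrupted $M_0$ is at least
$$(1-\gamma)\sum_{h,j}\ell_j\,\mathbb E_0Z_j^h=(1-\gamma)\sum_{h,i}y_i\,\mathbb E_0\sum_{j\le i}c_{ij}Z_j^h\ge(1-\gamma)^2H\Lambda'C>\rho HC.$$
This is a contradiction. ∎

## B Proofs for Softmax Model Classes

### B.1 Proof of Theorem 5.1

Fix $h$ and omit it from the notation. Call an episode $t\le\tau$ *clean* if $c_t\le1/2$. At most $2C$ episodes $t\le\tau$ are not clean. By Lemma 4.5, it suffices to bound the sum of $\ell_t$ over clean episodes.

Write $G_t(z)=G(P_{M_t}(\cdot|z),P_*(\cdot|z))$. Since $\theta C\le L$, inequality (6) gives
$$\sum_{s<t,\ s\text{ clean}}G_t(z_s)\le20L\qquad(t\le\tau).\tag{9}$$

**Lemma B.1 (Counting).** *Let $g_t\ge0$ be functions with $G_t(z)\ge\psi(g_t(z))$, where $\psi(x)=\min\{a_1x^2,a_2x,a_3\}$, $a_1,a_2>0$ and $a_3\in(0,\infty]$. Fix $\epsilon>0$. Suppose that every set $I$ of episodes with $g_t(z_t)>\epsilon$ and $\sum_{s\in I,s<t}g_t(z_s)^2\le\epsilon^2$ for all $t\in I$ has at most $D'$ elements. Then at most $D'(1+20L/\psi(\epsilon))$ clean episodes have $g_t(z_t)>\epsilon$.*

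*Proof.* Start with empty buckets and process these episodes in order. Put $t$ in the first bucket $I$ with $\sum_{s\in I}g_t(z_s)^2\le\epsilon^2$. Every bucket has at most $D'$ elements.

The function $x\mapsto\psi(\sqrt x)$ is nondecreasing and concave and vanishes at $0$, so it is subadditive. Each bucket skipped by $t$ therefore contributes at least $\psi(\epsilon)$ to (9). Hence at most $1+20L/\psi(\epsilon)$ buckets are used. ∎

**Part (a).** Apply the lemma with $g_t(z)=\mathrm{TV}(P_{M_t}(\cdot|z),P_*(\cdot|z))$ and (5). For $\sqrt{L/T}\le\epsilon\le1$, the number $J(\epsilon)$ of clean episodes with $\ell_t>\epsilon$ is $O(D(L/\epsilon^2+C/\epsilon))$. With $\epsilon_1=\min\{1,\sqrt{DL/T}\}$,
$$\sum_{t\text{ clean}}\ell_t\le T\epsilon_1+\int_{\epsilon_1}^1J(\epsilon)\,d\epsilon=O\big(\sqrt{DTL}+DC\log T\big).\tag{10}$$

**Part (b).** Fix $t$ and $z$. Let $P=P_{M_t}(\cdot|z)$, $Q=P_*(\cdot|z)$ and $f(y)=\langle\omega_{M_t}-\omega_*,\varphi(z,y)\rangle$ on their support. Define
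$$u_t(z)=\max f-\min f,\qquad v_t(z)=\min_{r\in\mathbb R}\mathbb E_Q|f-r|.$$
For fixed $z$, both are seminorms of $\omega_{M_t}-\omega_*$, bounded by $2\|\cdot\|_2$. Abbreviate them to $u$ and $v$. The function $F=\log(P/Q)$ differs from $f$ by a constant and satisfies $\min F\le0\le\max F$.

*Step I. Betting on one outcome.* Suppose $u>0$. Some outcome $y$ has $|F(y)|\ge u/2$. Put $\zeta=1-e^{-u/2}\ge\min\{u,1\}/3$.

- If $F(y)<0$, take $A=\{y\}$. Then $q-p\ge\zeta q$, $q\ge1/\kappa$ and $m(p)\le q$.
- If $F(y)>0$, take the complement of $\{y\}$. Then $q-p\ge\zeta(1-p)$, $1-p\ge1/\kappa$ and $m(p)\le1-p$.

In both cases, (4) gives $G(P,Q)\ge\min\{\zeta^2/(4\kappa),\theta\zeta\}$. With $a_3=\min\{1/(36\kappa),\theta/3\}$, we obtain
$$G(P,Q)\ge\min\{u^2/(36\kappa),\ \theta u/3,\ a_3\}.\tag{11}$$

*Step II. Linearizing TV.* Suppose $u\le1$. Then $|F|\le1$, so
$$\mathrm{TV}(P,Q)=\tfrac12\mathbb E_Q|e^F-1|\ge\tfrac14\mathbb E_Q|F|\ge v/4.$$
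For the other direction, let $r$ be a median of $f$ under $Q$ and put $g=e^{f-r}$. Since $P/Q=g/\mathbb E_Qg$ and $|f-r|\le1$,
$$2\,\mathrm{TV}(P,Q)\le|1-\mathbb E_Qg|+\mathbb E_Q|g-1|\le2(e-1)v.$$
Using (5) when $u\le1$ and (11) when $u>1$, we conclude that in all cases
$$G(P,Q)\ge\min\{v^2/64,\ \theta v/4,\ a_3\},\qquad\mathrm{TV}(P,Q)\le\mathbf 1\{u>1\}+2\min\{v,1\}.\tag{12}$$

*Step III. Counting.* By Lemma D.2, Lemma B.1 applies to $u_t$ and $v_t$ with $D'=O(D_\epsilon)$, where $D_\epsilon=d\log(2+S/\epsilon)$. Also $L/a_3=O(\kappa L+C)$. Therefore, for $0<\epsilon\le1$,
$$\#\{t\text{ clean}:u_t(z_t)>1\}=O\big(D_1(\kappa L+C)\big),\tag{13}$$
$$\#\{t\text{ clean}:v_t(z_t)>\epsilon\}=O\big(D_\epsilon(L/\epsilon^2+C/\epsilon+\kappa L)\big).\tag{14}$$
Integrate (14) as in (10), noting that $D_\epsilon=O(D)$ for $\epsilon\ge\epsilon_1$. The second inequality of (12), together with (13), finishes the proof. ∎

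### B.2 Proof of Theorem 5.2

We use the following properties of the construction.

- Under $M_0$, every probe succeeds with probability $1/(N+1)$ and has regret at least $1/8$.
- Under $M_i$ with $i\ge1$, probe $i$ succeeds with probability $1/2$. Every other action has regret at least $1/4$.
- At a probe $j\ne i$, the log-odds of $M_i$ and $M_0$ differ by at most $1$, and both success probabilities are at most $3/N$.

**Upper bound in (a).** Use the tuning of Theorem 5.1. For $t\le\tau$, regret occurs only if the selected model differs from $M_*$. By optimism, the selected model is then some $M_i$ with $i\ge1$, and the agent takes probe $i$. There its log-odds differ from the true ones by at least $\log N-1>1$. By (13), the expected regret is at most $1+2C+O(D_1(\kappa L+C))=\tilde O(N+C)$.

**Lower bounds in (a) and (b).** We show that the worst-case expected regret is at least $\min\{T,K\}/128$ in three cases: $K=NC$ with TV corruption, $K=N$ without corruption, and $K=C$ with LR corruption.

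Let $Z_j$ count the uses of probe $j$, and let $Z=\sum_jZ_j$. If $\mathbb E_0Z>\min\{T,K\}/16$ under uncorrupted $M_0$, we are done. Otherwise, choose $i$ with $\mathbb E_0Z_i\le\mathbb E_0Z/N$. Along the run, the TV distances between $M_i$ and $M_0$ sum to at most $Z_i/2+3Z/N$. This has expectation at most $4\mathbb E_0Z/N$.

In each case, we can couple this run with a run under $M_i$ so that they differ with probability at most $1/4$.

- For $K=NC$, the adversary imitates $M_0$ while it can pay. The expected total cost of imitation is at most $C/4$, so Markov's inequality applies.
- For $K=N$, couple the outcomes maximally at each step. The runs separate with probability at most $4\mathbb E_0Z/N\le1/4$.
- For $K=C$, imitation has LR cost at most $2$ per probe. Its expected total cost is at most $C/8$, and Markov's inequality applies again.

Moreover, $\mathbb P_0(Z>T/2)\le1/8$. So with probability at least $5/8$, the run under $M_i$ passes at least $T/2$ times. Its expected regret is at least $5T/64$.

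**Part (c).** We recall CR-OMLE for one transition. Write $l_s(M,M')=\mathrm{TV}(P_M(\cdot|z_s),P_{M'}(\cdot|z_s))$. The algorithm acts optimistically over a set $\mathcal M_t$, initially the whole class. It gives episode $t$ the weight $1/\sigma_t$, where
$$\sigma_t=\max\Big\{1,\ \frac1\alpha\max_{M\in\mathcal M_t}\frac{l_t(M,\bar M_t)}{\sqrt{\lambda+\sum_{s<t}l_s(M,\bar M_t)^2/\sigma_s}}\Big\}.$$
Let $\mathcal L_t$ be the weighted log-likelihood of the first $t$ episodes. The model $\bar M_{t+1}$ maximizes $\mathcal L_t$ over $\mathcal M_t$, and $\bar M_1$ is arbitrary. The set $\mathcal M_{t+1}$ keeps the members of $\mathcal M_t$ within $\beta^2$ of that maximum.

We prove the claim for all $\alpha,\lambda>0$ and $\beta$ such that
$$\beta\ge\alpha C,\qquad\beta^2\ge\max\{\lambda,4\log(4N)\}.$$
The published choices $\lambda=\log|\mathcal M|$ and $\beta=5\sqrt{\log(|\mathcal M|/\delta)\log^2B}+7\alpha C$ qualify, because $B\ge(N+1)/2$.

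*Step I. A good event.* The weights are at most $1$ and are fixed before the outcome is drawn. By Jensen's inequality and the bound $\sum_y\sqrt{P(y)Q(y)}\le\sqrt{1-\mathrm{TV}(P,Q)^2}$, the conditional expectation of $(P_{M_i}/P_{M_0})^{1/(2\sigma_t)}$ under $M_0$ is at most $\exp(-l_t(M_i,M_0)^2/(2\sigma_t))$. By Lemma D.1 and a union bound, with probability at least $3/4$,
$$\mathcal L_t(M_i)-\mathcal L_t(M_0)+\sum_{s\le t}\frac{l_s(M_i,M_0)^2}{\sigma_s}\le2\log(4N)\le\frac{\beta^2}2\qquad\text{for all }i,t.\tag{15}$$

Let $U_j$ be the total weight of the uses of probe $j$ so far. Let $U=\sum_jU_j$, and let $Y$ be the total weight of successful probes. The process $\exp(Y-2U/N)$ is a supermartingale. So with probability at least $3/4$, we have $Y\le2U/N+\log4$ at all times. We work on the intersection of these events, which has probability at least $1/2$.

*Step II. Every probe has small weight.* By (15), $M_0$ is never removed, and each $M\in\mathcal M_t$ has $\sum_{s<t}l_s(M,M_0)^2/\sigma_s\le3\beta^2/2$. Since $\bar M_t\in\mathcal M_t$, every denominator in the definition of $\sigma_t$ is at most $\sqrt{\lambda+6\beta^2}\le3\beta$.

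When probe $i$ is taken, both $M_i$ and $M_0$ lie in $\mathcal M_t$. Their distance at this probe exceeds $2/5$, so one of them is at distance at least $1/5$ from $\bar M_t$. Hence
$$1/\sigma_t\le15\alpha\beta\le15\beta^2/C.$$

*Step III. Removal needs large total weight.* By (15), removing $M_i$ requires $\mathcal L_t(M_0)-\mathcal L_t(M_i)>\beta^2/2$. Per unit of weight, this difference increases by at most

- $\log2<0.7$ at probe $i$;
- $1$ at a success of another probe;
- $3/N$ at a failure of another probe.

So from the removal of $M_i$ onward, $\beta^2/2\le0.7U_i+Y+3U/N$. Once $M_1,\dots,M_N$ have all been removed, averaging over $i$ gives $\beta^2/2\le5.7U/N+\log4$. Since $\log4\le\beta^2/12$, this forces $U\ge N\beta^2/14$.

By Step II, reaching that weight takes at least $NC/210$ probes. Until all $N$ models are removed, optimism probes in every episode, at regret at least $1/8$ each. This proves (c).

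**Part (d).** For TV, take the kernel of $M_0$ as $P_0$, and pair the kernel of $M_i$ with probe $i$ and weight $2/7$. The left side of (2) is at most $\frac27(\frac12+3)=1$. The objective is at least $\frac27\cdot\frac25N\ge N/9$.

For LR, consider any class with $H=1$ built on these kernels. It is again $(n+1,2\log N)$-softmax. Differences of log-odds are integer multiples of $(\log N)/n$, and $v\ge u/\kappa$ when there are two outcomes. So every nonzero $v_t(z)$ exceeds $\epsilon_0=1/(4Nn)$, and the count in (14) is constant for $\epsilon\le\epsilon_0$.

Integrating (14) and using (12) and (13) now gives expected regret at most $\mathrm{poly}(N)\,L+O(\log^5N)\,C$. Comparing this with Theorem 4.2 at $T=\lceil aC\rceil$, and letting $C\to\infty$, yields $\Lambda_{\rm LR}=O(\log^5N)$. ∎

## C Proofs of Supporting Lemmas

**Lemma C.1 (One Bet).** *Let $P,Q$ have the same support, with all positive probabilities at least $1/\kappa$, and let $X=X_{P,Q}$. If $c(P\to R)=c$, then*
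$$\mathbb E_R[1+X]\le1+\theta c.\tag{16}$$
*If instead $c(Q\to R)=c$ and $w=(1-c)_+$, then*
$$\mathbb E_R[(1+X)^{-1}]\le1-\tfrac12wG(P,Q)+2\theta c,\tag{17}$$
$$\mathbb E_R[(1+X)^{-1}]\le1-w\theta\,c(P\to Q)+\theta c+6\kappa^2\theta^2.\tag{18}$$

*Proof.* The case $P=Q$ is trivial. Otherwise write $r=R(A)$, $m=m(p)$ and $G=G(P,Q)$. For (16), note that $r-p\le cm$ and $\eta m\le\theta$.

Now let $c(Q\to R)=c$. We claim that $r-p\ge w(q-p)-cm$.

- For TV, use $r\ge q-c$.
- For LR with $m=p$, use $r\ge wq$ and $1-w\le c$.
- For LR with $m=1-p$, use $r\ge q-c(1-q)$.

Consequently $\mathbb E_RX=\eta(r-p)\ge wG-\theta c$.

A direct calculation gives
$$1-\mathbb E_R[(1+X)^{-1}]=\frac{\eta(r-p)-\eta^2p(1-p)}{(1+\eta(1-p))(1-\eta p)}.$$
By (4), $\eta^2p(1-p)\le\frac14\min\{G,\theta\}\le\frac14(wG+c\theta)$. The numerator is therefore at least $\frac34wG-\frac54\theta c$. The denominator lies in $[\frac34,\frac54]$, and (17) follows.

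For (18), we have $\eta\le\kappa\theta$ and $(1+X)^{-1}\le1-X+2\eta^2$. It remains to show that $G\ge\theta\,c(P\to Q)-4\kappa^2\theta^2$.

Some candidate event, with probabilities $p'<q'$, satisfies $(q'-p')/m(p')\ge c(P\to Q)$. For TV, it is $\{Q>P\}$. For LR, it is the singleton attaining the cost, or its complement. If its stake is $\theta/m(p')$, then $G\ge\theta\,c(P\to Q)$. Otherwise $(q'-p')/4<\theta/m(p')$, so $c(P\to Q)<4\kappa^2\theta$, and the claim holds because $G\ge0$. ∎

**Proof of Lemma 4.4.** Fix $h$ and $M\in\mathcal M$, and define $P_s,Q_s$ as in the statement. The adversary chooses $R_s^h$ before the next state is drawn. By Lemma C.1 and $1+x\le e^x$, the following are nonnegative supermartingales starting at $1$:
$$W_t^h(M_*,M)\exp\Big(-\theta\sum_{s<t}c_s^h\Big),$$
$$W_t^h(M,M_*)^{-1}\exp\Big(\sum_{s<t}\big[\tfrac12w_s^hG(P_s,Q_s)-2\theta c_s^h\big]\Big),$$
$$W_t^h(M,M_*)^{-1}\exp\Big(\sum_{s<t}\big[w_s^h\theta\,c(P_s\to Q_s)-\theta c_s^h-6\kappa^2\theta^2\big]\Big).$$
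By Lemma D.1, all $3H|\mathcal M|$ processes stay below $e^L$ with probability at least $1-1/T$. The first kind then gives $M_*\in\mathcal M_t$. For $M\in\mathcal M_t$, we have $\log W_t^h(M,M_*)\le L+\theta C$, so the second and third kinds give (6) and (7). ∎

**Proof of Lemma 4.5.** Let $\Delta^h=(V_{M_t}^h-V_{\pi_t}^h)_+\in[0,1]$, so that $\Delta^{H+1}=0$. The Bellman equations and the inequality $\mathrm{TV}\le c$ give
$$\Delta^h(x_t^h)\le\ell_t^h+\mathbb E_{P_*^h(\cdot|z_t^h)}\Delta^{h+1}\le\ell_t^h+c_t^h+\mathbb E_{R_t^h}\Delta^{h+1}.$$
The event $\{t\le\tau\}$ is determined before episode $t$. On it, optimism bounds the regret of the episode by $\Delta^1(x_t^1)$. Take expectations and telescope over $h$. Episodes after $\tau$ contribute at most $T\,\mathbb P(\tau<T)\le1$. ∎

## D Technical Lemmas

**Lemma D.1 (Ville's Inequality).** *If $(Y_t)$ is a nonnegative supermartingale starting at $1$, then $\mathbb P(\sup_tY_t\ge x)\le1/x$ for every $x>0$.*

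The next lemma adapts the linear eluder bound of Russo and Van Roy (2013) to seminorms.

**Lemma D.2.** *Let $\nu_1,\dots,\nu_k$ be seminorms on $\mathbb R^d$ bounded by $2\|\cdot\|_2$, and let $\|x_i\|_2\le2S$. If $\nu_i(x_i)>\epsilon$ and $\sum_{j<i}\nu_j(x_i)^2\le\epsilon^2$ for all $i$, then $k=O(d\log(2+S/\epsilon))$.*

*Proof.* By the Hahn–Banach theorem, there are vectors $b_i$ with $\langle b_i,x_i\rangle=\nu_i(x_i)$ and $|\langle b_i,\cdot\rangle|\le\nu_i$. In particular, $\|b_i\|_2\le2$.

Put $\Sigma_i=(\epsilon/2S)^2I+\sum_{j<i}b_jb_j^\top$. Then $x_i^\top\Sigma_ix_i\le2\epsilon^2$, and Cauchy–Schwarz gives $b_i^\top\Sigma_i^{-1}b_i>1/2$. Each step thus multiplies the determinant by at least $3/2$. Bounding the final determinant through the trace yields
$$(3/2)^k\le\Big(1+\frac{16kS^2}{d\epsilon^2}\Big)^d,$$
which implies the claim. ∎
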